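\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Exact Convergence Threshold for Step Size Perturbation in Incremental ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The incremental ADMM method PI-ADMM1 of Ye, Chen, Xiao, Skoglund and Poor passes a token between agents, each of which replaces the penalty $\rho$ by a private random step size $\beta$. For $N$ agents with $L$-smooth nonconvex losses, its limit points are known to be Karush-Kuhn-Tucker (KKT) points if $\rho>L$ and every draw of $\beta$ exceeds a bound of at least $2\rho(\rho+2)N$. We replace these requirements by
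\[
\rho\ge L,\qquad \E\left[\frac{L^2}{(\beta-L)^2}\right]\le 1 .
\]
The new conditions do not involve $N$, and they allow most draws to take values at which a constant step size diverges. They give almost sure and mean-square convergence of the KKT residual, at an explicit rate, on Hamiltonian cycles and on all other walks with bounded return times. Neither condition can be weakened. If the moment exceeds one, mean-square convergence fails on a Hamiltonian cycle, and on a suitable periodic walk the iterates diverge almost surely for all $\rho\ge L$ close to $L$. If $\rho<L$, there is an instance on which every step size sequence diverges. We also find the exact deterministic threshold for each $N\ge3$.
\end{abstract}

\begin{IEEEkeywords}
Decentralized optimization; incremental ADMM; random step sizes; nonconvex optimization.
\end{IEEEkeywords}

\section{Introduction}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected network with agents $\mathcal V=\{1,\dots,N\}$, where agent $i$ holds a private loss $f_i:\R^p\to\R$. Using only the links in $\mathcal E$, the agents must solve
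\begin{equation}\label{prob}
\min_x\ F(x):=\sum_{i=1}^N f_i(x).
\end{equation}
Incremental versions of the alternating direction method of multipliers (ADMM) do this with one transmission per iteration. In the method PI-ADMM1 of Ye \emph{et al.} \cite{Ye}, the active agent draws a secret factor $\gamma$ and works with the step size $\beta=\rho\gamma$ in place of the public penalty $\rho$. The purpose is to hide its state from an eavesdropper. We ask which distributions of $\beta$ are compatible with convergence.

\subsection{Related Works}

For $L$-smooth losses on a Hamiltonian cycle, \cite[Theorem 1]{Ye} states that PI-ADMM1 has KKT limit points when
\begin{equation}\label{old}
\rho>L,\qquad \gamma>\max\left\{\frac{2\rho^2+4\rho+1}{\rho-L},\ 2(\rho+2)N\right\}\quad\text{at every iteration}.
\end{equation}
The unperturbed method descends from Walkman \cite{Mao}, which has stationary limit points and a sublinear rate for $\rho>2L+2$. Nonconvex consensus ADMM with fixed penalties has also been analyzed under essentially cyclic orders \cite{Hong} and random participation \cite{Hong,FedDR,FedADMM}. Rates for gradient-based token methods are given in \cite{Even}.

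The closest sharp result is due to Themelis and Patrinos \cite{TP}. For classical ADMM with an $L$-smooth, $\ell$-weakly convex term, they obtain the condition $\rho>\max\{L,2\ell\}$, which is tight for their problem class. We follow them in applying the interpolation inequality for smooth functions to the augmented Lagrangian. The formal limit $\beta=\infty$ of PI-ADMM1 is Finito/MISO, which is covered for $\rho>L$ by Latafat \emph{et al.} \cite{LTP}. In \cite{Mao,Hong,FedDR,FedADMM,TP,LTP}, the proximal parameter is not drawn at random.

Random parameters are known to be able to exceed deterministic limits in other settings. Combettes and Madariaga \cite{CM} study updates $x-\lambda d$ in which $\lambda$ may exceed two, assuming that $\lambda(2-\lambda)\|d\|^2$ has nonnegative conditional mean. For the losses $-\frac\ell2\|x\|^2$, our condition reduces to one of this form. Altschuler and Parrilo \cite{AP} use long random gradient steps on separable convex problems. Mihi\'c \emph{et al.} \cite{MZY} give a second-moment test for ADMM with random blocks on quadratic programs.

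\subsection{Motivation and Contributions}

Condition \eqref{old} forces $\gamma$ to grow with the network. It excludes the perturbations around $\gamma=1$ used in the experiments of \cite{Ye}. It also treats each draw separately, so it gains nothing from randomness. The obstacle to averaging over the draws is that $\beta$ enters a nonconvex subproblem: both the length and the direction of the step depend on it. Our results are the following.

\begin{itemize}
\item We compare the solutions of one subproblem at two step sizes. This yields expected descent under a single moment condition, although individual iterations may increase the augmented Lagrangian (Lemma \ref{lem:descent}).
\item We deduce convergence with an explicit rate, without requiring a Hamiltonian cycle (Theorem \ref{thm:conv}). The result contains \cite[Theorem 1]{Ye}.
\item We show that the conditions are sharp on Hamiltonian cycles, for mean-square convergence and for deterministic step sizes (Theorem \ref{thm:cycle}).
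\item We show that on general walks the second moment is also the threshold for \emph{almost sure} convergence throughout the range $\rho>L$ (Theorem \ref{thm:walk} and Corollary \ref{cor:iff}). Pathwise growth is usually governed by a logarithmic moment, and a separate construction is needed to close this gap.
\end{itemize}

Section II describes the algorithm, and Section III states the results. Section IV applies them to specific distributions, and Section V concludes. The longer proofs are in the appendices.

\section{Incremental ADMM with Step Size Perturbation}

Write \eqref{prob} as the minimization of $\sum_i f_i(x_i)$ subject to $x_i=z$ for all $i$. The augmented Lagrangian is
\[
\Lag_\rho(\bm x,\bm y,z)=\sum_{i=1}^N\Big[f_i(x_i)+\ip{y_i}{z-x_i}+\frac\rho2\|z-x_i\|^2\Big].
\]
The KKT conditions are $x_i=z$ and $y_i=\nabla f_i(x_i)$ for all $i$, together with $\sum_i y_i=0$.

PI-ADMM1 starts from square-integrable points $x_i^0$, with $y_i^0=\rho x_i^0$ and $z^0=0$.\footnote{The pseudocode in \cite{Ye} has the opposite sign for $y_i^0$. We use the sign that appears in its analysis.} At iteration $k$, the agent $i=i_k$ draws $\beta_k=\rho\gamma_{i_k}^k$ and computes
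\begin{subequations}\label{alg}
\begin{align}
x_i^{k+1}&=\arg\min_x\ f_i(x)+\frac{\beta_k}{2}\Big\|z^k-x+\frac{y_i^k}{\beta_k}\Big\|^2,\label{algx}\\
y_i^{k+1}&=y_i^k+\beta_k(z^k-x_i^{k+1}),\\
z^{k+1}&=z^k+\frac1N\Big[(x_i^{k+1}-x_i^k)-\frac1\rho(y_i^{k+1}-y_i^k)\Big].
\end{align}
\end{subequations}
It then forwards the token $z^{k+1}$ to agent $i_{k+1}$. The other agents keep their variables.

\begin{assumption}\label{as:walk}
We have $N\ge3$, and $(i_k)$ is a deterministic walk on $\mathcal G$ that visits every agent within any $T$ consecutive iterations.
\end{assumption}

The Hamiltonian order $1,\dots,N,1,\dots$ has $T=N$. Every connected graph has such a walk with $T=2N-2$, obtained by touring a spanning tree.

\begin{assumption}\label{as:f}
The sum $F$ is coercive, with minimum $F^*$. Each $f_i$ is differentiable, and for constants $0<\ell\le L$,
\begin{equation}\label{curv}
-\frac\ell2\|x'-x\|^2\le f_i(x')-f_i(x)-\ip{\nabla f_i(x)}{x'-x}\le\frac L2\|x'-x\|^2\qquad\text{for all }x,x'.
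\end{equation}
\end{assumption}

For $\ell=L$, \eqref{curv} says that $\nabla f_i$ is $L$-Lipschitz, which is the setting of \cite{Ye}. Convex losses allow any $\ell\in(0,L]$. By an \emph{instance} we mean a choice of network, walk, dimension, losses and initial points that satisfies both assumptions.

Throughout, $\beta_k>\ell$, so that \eqref{algx} is strongly convex. Let $\underline\beta\ge\ell$ be a deterministic lower bound on the step sizes. We write $\E_k$ for expectation conditional on $\bm x^0,\beta_0,\dots,\beta_{k-1}$, and we put $\Lag^k=\Lag_\rho(\bm x^k,\bm y^k,z^k)$.

Induction and the optimality condition of \eqref{algx} give
\begin{equation}\label{inv}
z^k=\frac1N\sum_{i=1}^N\Big(x_i^k-\frac{y_i^k}{\rho}\Big),\qquad y_{i_k}^{k+1}=\nabla f_{i_k}(x_{i_k}^{k+1}).
\end{equation}
Define the residual $R_k\ge0$ by $R_k^2=\frac1N\sum_i\|z^k-x_i^k\|^2$. For $k\ge T$, \eqref{inv} implies
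\begin{equation}\label{kkt}
y_i^k=\nabla f_i(x_i^k),\qquad \Big\|\sum_i y_i^k\Big\|\le \rho NR_k,\qquad \|\nabla F(z^k)\|\le(\rho+L)NR_k .
\end{equation}
Thus $R_k$ controls all the KKT conditions. We say that the method \emph{converges in mean square} if its iterates have finite second moments and $\E R_k^2\to0$.

We use a standard inequality in the following form.

\begin{lemma}\label{lem:interp}
Let $h$ be differentiable with $h(0)=0$, $\nabla h(0)=0$ and
\[
0\le h(d)-h(d')-\ip{\nabla h(d')}{d-d'}\le\tfrac12\|d-d'\|^2\qquad\text{for all }d,d'.
\]
Put $u(d)=\nabla h(d)$, $v(d)=d-u(d)$ and $H(d)=h(d)-\frac12\|u(d)\|^2$. Then
\begin{equation}\label{interp}
\ip{u(d')}{v(d)-v(d')}\le H(d)-H(d'),\qquad 0\le H(d)\le\ip{u(d)}{v(d)}.
\end{equation}
\end{lemma}
\begin{proof}
By \cite[Theorem 2.1.5]{Nes}, $h(d)\ge h(d')+\ip{u(d')}{d-d'}+\frac12\|u(d)-u(d')\|^2$. Substituting $d=u(d)+v(d)$, and likewise for $d'$, gives the first inequality. The other two are its cases $d'=0$ and $d=0$.
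\end{proof}

\section{Convergence and Divergence Analysis}

\subsection{Convergence Analysis}

Set
\[
c=\frac{\rho+\ell}{N\rho},\qquad \beta_N^*=\frac{2\ell}{1+c}.
\]
When $\rho\ge L$, we have $c\le2/3$ and $\ell<\beta_N^*<2\ell$. Our condition on the step sizes is that, for some constant $\hat\beta>\beta_N^*$,
\begin{equation}\label{cond}
\E_k\left[\frac{\beta_k(\beta_k-\hat\beta)}{(\beta_k-\ell)^2}\right]\ge0\qquad\text{for all }k.
\end{equation}
The integrand is bounded above, so the expectation is defined. The law of $\beta_k$ may depend on the agent and on the past. We put $\varepsilon=\min\{1,\,1+c-2\ell/\hat\beta\}>0$.

Two special cases are of interest. First, \eqref{cond} holds if $\beta_k\ge\hat\beta$ always. In particular, \eqref{old} implies \eqref{cond} with $\hat\beta=4L$. Second, suppose that the $\beta_k$ are drawn from a law $\PP$ on $(\ell,\infty)$, independently of each other and of $\bm x^0$, and let
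\begin{equation}\label{moment}
\Theta(\PP)=\E\left[\frac{\ell^2}{(\beta-\ell)^2}\right].
\end{equation}
With $\hat\beta=2\ell$, condition \eqref{cond} reads $\Theta(\PP)\le1$. If $\Theta(\PP)<1$, then by continuity it holds for some $\hat\beta>2\ell$, and $\varepsilon$ is bounded below independently of $N$.

Let $d_k=x_{i_k}^{k+1}-x_{i_k}^k$ and $g_k=y_{i_k}^{k+1}-y_{i_k}^k$. We split the primal step as $d_k=u_k+v_k$, where
\[
u_k=\frac{Ld_k-g_k}{L+\ell},\qquad v_k=\frac{\ell d_k+g_k}{L+\ell}.
\]

\begin{lemma}\label{lem:descent}
Let Assumptions \ref{as:walk} and \ref{as:f} and condition \eqref{cond} hold, and let $\rho\ge L$. Then all iterates have finite second moments, and for $k\ge T$:
\begin{enumerate}
\item $\Lag^k-\E_k\Lag^{k+1}\ge\frac\varepsilon2\,\E_k\big[(\rho+\ell)\|u_k\|^2+(\rho-L)\|v_k\|^2\big]$;
\item $\Lag^k\ge F(z^k)\ge F^*$, and $\Lag^k$ converges almost surely.
\end{enumerate}
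\end{lemma}
\begin{proof}
The proof is in Appendix A.
\end{proof}

\begin{theorem}\label{thm:conv}
Under the hypotheses of Lemma \ref{lem:descent}, PI-ADMM1 converges in mean square. Almost surely, its iterates are bounded and all their limit points are KKT points. With $\kappa=1+L/\underline\beta$ and $\Delta_K=(\E\Lag^K-F^*)/N$, we have
\begin{equation}\label{rate}
\sum_{k=K}^\infty\E R_k^2\le 2\kappa^2T\left(\E R_K^2+\frac{36\,T^2}{\varepsilon\rho N^2}\,\Delta_K\right)\qquad\text{for every }K\ge T.
\end{equation}
If $\beta_k\ge\hat\beta$ always, the conclusions hold for every realization, without expectations.
\end{theorem}
\begin{proof}
The proof is in Appendix B.
\end{proof}

In the setting of \cite{Ye}, we have $T=N$ and $\kappa\le2$. Then \eqref{kkt} and \eqref{rate} give, after $J$ further transmissions,
\[
\frac1J\sum_{k=N}^{N+J-1}\E\Big\|\frac1N\nabla F(z^k)\Big\|^2\le\frac{32N}{J}\Big(\rho^2\,\E R_N^2+\frac{36\rho\Delta_N}{\varepsilon}\Big).
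\]

\begin{corollary}
Suppose in addition that $\|\nabla F\|^2\ge2\mu N(F-F^*)$ for some $\mu>0$. Then $\E R_k^2=O((1-1/\Gamma)^k)$, where
\[
\Gamma=2\kappa^2T\Big[1+\frac{36T^2}{\varepsilon N^2}\Big(1+\frac{2\rho}\mu\Big)\Big].
\]
\end{corollary}
\begin{proof}
By \eqref{curv}, $\Lag^K\le F(z^K)+\rho NR_K^2$. Hence \eqref{kkt} gives $\Delta_K\le\rho(1+2\rho/\mu)\E R_K^2$. If $S_K$ denotes the left side of \eqref{rate}, we obtain $S_K\le\Gamma(S_K-S_{K+1})$.
\end{proof}

\subsection{Divergence Analysis}

We begin with the order used in \cite{Ye}.

\begin{theorem}\label{thm:cycle}
Let the agents be activated in the Hamiltonian order.
\begin{enumerate}
\item Let $N\ge3$, $\rho\ge L$ and $\beta_k\equiv\beta\in(\ell,\beta_N^*]$. There is an instance, with every $f_i$ coercive, whose iterates are bounded and have no KKT limit point.
\item Let $\rho\ge L$, and let the $\beta_k$ be independent with law $\PP$. If $\Theta(\PP)>1$, then mean-square convergence fails on some instance for every large $N$. If $\rho=L$, it fails on some instance for every $N\ge3$ for which no $\hat\beta>\beta_N^*$ satisfies \eqref{cond}.
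\item Let $\beta_k\equiv\beta>\ell$ and $\rho\beta<2\ell L$. For every large $N$, there is an instance whose iterates diverge geometrically.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix C.
\end{proof}

By part 1 and Theorem \ref{thm:conv}, for each $N\ge3$ and $\rho\ge L$, all step size sequences in $[\hat\beta,\infty)$ give KKT limit points on all instances if and only if $\hat\beta>\beta_N^*$. By part 3, the hypothesis $\rho\ge L$ cannot be relaxed even on Hamiltonian cycles. Indeed, for $\rho<L$, any constant $\beta\in(2\ell,2\ell L/\rho)$ satisfies \eqref{cond} and can diverge.

On general walks, both conditions are necessary in a pathwise sense.

\begin{theorem}\label{thm:walk}
There are instances with quadratic losses, strongly convex $F$ and a periodic walk on a complete graph that have the following properties.
\begin{enumerate}
\item Given $0<\rho<L$, there is one on which $\|\bm x^k\|\to\infty$ geometrically for every step size sequence in $(\ell,\infty)$.
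\item Given $\PP$ with $\Theta(\PP)>1$, there is one, together with a number $\rho_0>L$, such that for each $\rho\in[L,\rho_0]$, independent step sizes with law $\PP$ give $\|\bm x^k\|\to\infty$ geometrically almost surely.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix D.
\end{proof}

\begin{corollary}\label{cor:iff}
For independent step sizes with law $\PP$ on $(\ell,\infty)$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Theta(\PP)\le1$.
\item[(b)] For every $\rho>L$ and every instance, PI-ADMM1 almost surely has a KKT limit point.
\item[(c)] For some $\rho\ge L$, PI-ADMM1 converges in mean square on every instance with the Hamiltonian order.
\end{enumerate}
When these hold, a penalty $\rho>0$ gives a KKT limit point almost surely on every instance if and only if $\rho\ge L$.
\end{corollary}
\begin{proof}
Theorem \ref{thm:conv} shows that (a) implies (b) and (c). The converses are the second parts of Theorems \ref{thm:walk} and \ref{thm:cycle}. The last claim follows from Theorem \ref{thm:conv} and the first part of Theorem \ref{thm:walk}.
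\end{proof}

\begin{remark}
In the divergent quadratic examples, the iterates depend linearly on $\bm x^0$. For fixed step sizes, the initial points with bounded trajectories therefore form a proper subspace. An independent initialization with a density avoids this subspace almost surely.
\end{remark}

\begin{remark}
As in \cite{Mao}, Assumption \ref{as:f} asks only that the sum be coercive. In \cite{Ye}, coercivity is imposed on $\sum_if_i(x_i)$, and hence on each loss. The example in part 1 of Theorem \ref{thm:cycle} meets this stronger requirement. The quadratic examples meet only ours.
\end{remark}

\section{Examples}

In this section $\ell=L$ and $\rho\ge L$.

\subsection{Uniform and Two-point Perturbations}

If $\beta$ is uniform on $[a,b]$ with $a>L$, then $\Theta=L^2/((a-L)(b-L))$. Thus $\Theta\le1$ exactly when $1/a+1/b\le1/L$, that is, when the harmonic mean of the endpoints is at least $2L$.

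If $\beta=1.9L$ with probability $0.8$ and $\beta=10L$ otherwise, then $\Theta=80.2/81<1$. The method converges on every instance, although four draws in five use a value that fails on large networks when held constant.

\subsection{Small Perturbations of the Penalty}

The least squares experiment in \cite{Ye} has $L\le4$, $\rho=10$, $N\ge100$ and $\gamma\in[0.9,1.1]$. Condition \eqref{old} would require $\gamma>2400$. Since $\beta\ge9>2L$, Theorem \ref{thm:conv} covers this experiment.

Without perturbation, $\beta_k\equiv\rho>L$. Convergence on all instances with $N$ agents then holds if and only if $\rho>\beta_N^*$, which simplifies to
\[
\rho>\frac{2N-1}{N+1}\,L .
\]
The corresponding bound in \cite{Ye,Mao} is $2L+2$.

\section{Conclusions}

A step size law makes PI-ADMM1 converge for all $\rho>L$ and all instances exactly when $\Theta(\PP)\le1$. The range of penalties extends to $\rho=L$ and no further. We have not determined the almost sure threshold for a single fixed $\rho>L$ or for Hamiltonian cycles alone, nor the full convergence region on Hamiltonian cycles when $\rho<L$. Our results identify the perturbations available to a designer. They make no claim about the privacy that these perturbations provide.

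\appendices

\section{Proof of Lemma \ref{lem:descent}}

For a step size $\beta$, write $s=1/\beta$, $\sigma=s\ell\in(0,1)$ and $w=1/(1-\sigma)$. Let $\hat\sigma=\ell/\hat\beta<1$, $A=\rho+\ell$ and $B=\rho-L\in[0,A]$. Condition \eqref{cond} becomes
\begin{equation}\label{cond2}
\E_k[(\sigma-\hat\sigma)w^2]\le0 .
\end{equation}

\emph{Step 1: integrability.} We have
\[
(\sigma-\hat\sigma)w^2=(1-\hat\sigma)w^2-w\ge\frac{1-\hat\sigma}{2}w^2-\frac1{2(1-\hat\sigma)},
\]
so $\E_kw^2\le(1-\hat\sigma)^{-2}$. Strong convexity of \eqref{algx} gives
\[
\|x_i^{k+1}-z^k\|\le\frac{\|y_i^k-\nabla f_i(z^k)\|}{\beta-\ell}\le\frac w\ell\|y_i^k-\nabla f_i(z^k)\|.
\]
By induction and \eqref{inv}, all iterates are square-integrable. Hence $\Lag^k$ is integrable.

\emph{Step 2: one iteration.} Fix $k\ge T$ and the current state. Let $f=f_{i_k}$, $x=x_{i_k}^k$ and $e=z^k-x$. By \eqref{curv}, Lemma \ref{lem:interp} applies to
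\[
h(d)=\frac1{L+\ell}\Big[\frac L2\|d\|^2-f(x+d)+f(x)+\ip{\nabla f(x)}{d}\Big].
\]
For each $s\in(0,1/\ell)$, let $d$ and $g=\nabla f(x+d)-\nabla f(x)$ be the primal and dual increments that the step size $1/s$ would produce. Let $u,v,H$ be the quantities of Lemma \ref{lem:interp} at $d$. At $s=1/\beta_k$, we have $u=u_k$ and $v=v_k$. The dual update says that $e-d=sg$. Therefore
\begin{equation}\label{uv}
g=Lv-\ell u,\qquad \rho d-g=Au+Bv,\qquad e=(1-\sigma)u+(1+sL)v .
\end{equation}

With the token held fixed, the local update lowers the augmented Lagrangian by
\[
f(x)-f(x+d)+\ip{\nabla f(x)}d-\ip g{e-d}+\frac\rho2\big(\|e\|^2-\|e-d\|^2\big)
=(L+\ell)h(d)+\frac B2\|d\|^2+s\ip{\rho d-g}{g}.
\]
By \eqref{inv}, the token update minimizes a quadratic with Hessian $N\rho I$. It gives a further decrease of $\|\rho d-g\|^2/(2N\rho)$. Substituting \eqref{uv}, we find that the total decrease is
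\begin{align*}
D(s)={}&\frac A2(1+c-2\sigma)\|u\|^2+\frac B2\Big(1+2sL+\frac B{N\rho}\Big)\|v\|^2\\
&+(A-B)H+\big[AsL+B(1+c-\sigma)\big]\ip uv .
\end{align*}
Since $\ip uv\ge H\ge0$, the second line is at least $[A(1+sL)-B\sigma]H$. Also $B\le A$ and $2\sigma\le1+sL$. Hence
\begin{equation}\label{onestep}
D(s)\ge\frac A2\Big[(1+c-2\sigma)\|u\|^2+(1+sL)H\Big]+\frac B2\|v\|^2 .
\end{equation}

\emph{Step 3: comparison of two step sizes.} Let $s\le s'$, and mark the quantities belonging to $s'$ by primes. Put $q=(1-\sigma)u$ and $q'=(1-\sigma')u'$. The vector $e$ is common to both, so \eqref{uv} gives $q'-q=(1+sL)v-(1+s'L)v'$. By \eqref{interp},
\begin{align}
\|q'\|^2-\|q\|^2&\le2\ip{q'}{q'-q}\notag\\
&=2(1-\sigma')\big[(1+sL)\ip{u'}{v-v'}-(s'-s)L\ip{u'}{v'}\big]\notag\\
&\le2(1-\sigma')(1+sL)H.\label{compare}
\end{align}

\emph{Step 4: averaging.} Let $\Lambda$ be the supremum of $\|q'\|^2$ over $\sigma'\in[\hat\sigma,1)$. It depends only on the current state. By \eqref{uv} and $\ip uv\ge0$, it is at most $\|e\|^2$. We claim that, for every $s$,
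\begin{equation}\label{key}
2(\sigma-\hat\sigma)\|u\|^2\le2\Lambda(\sigma-\hat\sigma)w^2+(1+sL)H .
\end{equation}
For $\sigma\ge\hat\sigma$, this follows from $\|u\|^2\le\Lambda w^2$ and $H\ge0$. For $\sigma<\hat\sigma$, \eqref{compare} gives
\[
\Lambda\le(1-\sigma)^2\|u\|^2+2(1-\hat\sigma)(1+sL)H .
\]
Multiplying by $2(\hat\sigma-\sigma)w^2$ and using $4(\hat\sigma-\sigma)(1-\hat\sigma)\le(1-\sigma)^2$ proves \eqref{key}.

Combining \eqref{onestep} and \eqref{key}, we obtain
\[
D(s)\ge\frac A2(1+c-2\hat\sigma)\|u\|^2+\frac B2\|v\|^2-A\Lambda(\sigma-\hat\sigma)w^2 .
\]
By \eqref{cond2}, the last term has nonnegative conditional mean. This proves property 1.

Finally, \eqref{curv}, \eqref{kkt} and $\rho\ge L$ give $\Lag^k\ge F(z^k)$. Thus $(\Lag^k-F^*)_{k\ge T}$ is a nonnegative supermartingale, and it converges almost surely.

\section{Proof of Theorem \ref{thm:conv}}

For a random sequence $(a_k)$, write $[a]=(\sum_{k\ge K}\E\|a_k\|^2)^{1/2}$. Let $W_k=A\|u_k\|^2+B\|v_k\|^2$ and $Q^2=4N\Delta_K/(\varepsilon\rho)$. Summing Lemma \ref{lem:descent} gives $\sum_{k\ge K}\E W_k\le\rho Q^2/2$.

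Put $\delta_k=z^{k+1}-z^k$. By \eqref{uv}, $\|N\rho\,\delta_k\|^2\le(A+B)W_k\le2\rho W_k$. Since also $A\ge\rho$, we get
\begin{equation}\label{sums}
[\delta]\le Q/N,\qquad [u]\le Q .
\end{equation}

Let $e_k=z^k-x_{i_k}^k$, $r_k=z^k-x_{i_k}^{k+1}$ and $\tau=L/(L+\beta_k)\le1-1/\kappa$. From $r_k=sg_k$ and \eqref{uv},
\[
r_k=\tau e_k-\big(\sigma+\tau(1-\sigma)\big)u_k,\qquad\text{so}\qquad \|r_k\|\le(1-1/\kappa)\|e_k\|+\|u_k\|.
\]
If $k$ is the first visit to $i_k$ at or after $K$, then $k<K+T$ and $e_k=(z^K-x_{i_k}^K)+(z^k-z^K)$. Otherwise $e_k=r_{k'}+(z^k-z^{k'})$, where $k'\ge k-T$ is the preceding visit. The map $k\mapsto k'$ is injective. Minkowski's inequality therefore gives
\[
[e]\le(N\E R_K^2)^{1/2}+(1-1/\kappa)[e]+[u]+T[\delta].
\]
The same bound holds with both occurrences of $[e]$ restricted to a finite horizon, where they are finite. Rearranging, and then letting the horizon grow, we obtain from \eqref{sums}
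\[
[e]\le\kappa\big((N\E R_K^2)^{1/2}+2TQ/N\big).
\]

For each agent $i$, let $k_i\in[k,k+T)$ be its first visit at or after $k$. Then $z^k-x_i^k=e_{k_i}-(z^{k_i}-z^k)$, so
\[
R_k\le\Big(\frac1N\sum_{j=k}^{k+T-1}\|e_j\|^2\Big)^{1/2}+\sum_{j=k}^{k+T-1}\|\delta_j\|.
\]
It follows that
\[
[R]\le\sqrt{T/N}\,[e]+TQ/N\le\kappa\sqrt{T/N}\,\big((N\E R_K^2)^{1/2}+3TQ/N\big).
\]
Squaring gives \eqref{rate}. In particular, $R_k\to0$ in mean square and almost surely.

By Lemma \ref{lem:descent}, $F(z^k)$ is almost surely bounded above. Coercivity then bounds $z^k$, and $R_k\to0$ together with \eqref{kkt} bounds $\bm x^k$ and $\bm y^k$. Passing to the limit in \eqref{kkt} shows that every limit point is a KKT point. If $\beta_k\ge\hat\beta$ always, the result applies to each realization as a deterministic sequence.

\section{Proof of Theorem \ref{thm:cycle}}

At the first visit to agent $i$, its new point $x$ solves $\nabla f_i(x)=\rho x_i^0+\beta(z-x)$, and $z$ does not depend on $x_i^0$. For constant $\beta$, we can therefore choose $x_1^0,\dots,x_N^0$ in turn to produce any desired $\bm x^N$.

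If $f_i(x)=\frac a2\|x\|^2$ and $y_i=ax_i$, the local update is
\begin{equation}\label{quad}
x_i^+=z+\frac{a}{\beta+a}(x_i-z).
\end{equation}

\emph{Part 1.} Put $c_a=(\rho+a)/(N\rho)$. By continuity, there is $a\in(0,\ell]$ with $\beta=2a/(1+c_a)$. Identify $\R^2$ with $\mathbb C$, and give every agent the loss
\[
f(x)=-\frac a2|x|^2+\frac{L+a}2\max\{|x|-1,0\}^2 .
\]
It is coercive. It satisfies \eqref{curv}, because half the squared distance to a convex set is convex and $1$-smooth.

We look for a trajectory in which iteration $k$ produces the point $\xi_k=e^{\mathrm ik\phi}$. On the unit circle, $\nabla f(x)=-ax$. For $k\ge N$, the token is then $z^k=c_a\sum_{j=1}^N\xi_{k-j}$, and the optimality condition is $-a(\xi_k-\xi_{k-N})=\beta(z^k-\xi_k)$. This is equivalent to
\[
\frac{1-c_a}2(\xi_k+\xi_{k-N})=c_a\sum_{j=1}^{N-1}\xi_{k-j},
\]
and hence to
\[
(1-c_a)\cos\frac{N\phi}2-c_a\frac{\sin((N-1)\phi/2)}{\sin(\phi/2)}=0 .
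\]
The left side equals $-1$ at $\phi=2\pi/N$ and $1$ at $\phi=4\pi/N<2\pi$. It therefore has a root between them. Choose the initial points so that the first round produces $\xi_0,\dots,\xi_{N-1}$. The trajectory then continues as prescribed. The two most recently updated agents always differ by $|e^{\mathrm i\phi}-1|>0$, so no limit point satisfies consensus.

\emph{Part 2.} Take $p=1$, $f_1(x)=-\frac\ell2x^2$ and $f_j(x)=\frac L2x^2$ for $j\ge2$. Start from $x_1^0=1$ and $x_j^0=0$ for $j\ge2$. The sum $F$ is strongly convex with minimizer $0$. By \eqref{kkt}, mean-square convergence would imply $\E|x_1^k|^2\to0$.

We have $x_1^1=\rho/(\beta_0-\ell)$. If $\Theta(\PP)=\infty$, this has infinite second moment, and we are done. Assume that $\Theta(\PP)<\infty$. From iteration $1$ on, $y_i=\nabla f_i(x_i)$ for all $i$, and
\[
z=cx_1+\frac bN\sum_{j\ge2}x_j,\qquad b=1-\frac L\rho\in[0,1).
\]
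Let $|\cdot|_2$ be the $L^2$ norm of a random variable, let $w=\beta/(\beta-\ell)$, and set
\[
\lambda=|1-(1-c)w|_2-\frac{bc}{1-b}|w|_2 .
\]

Suppose that $\lambda\ge1$. We show by induction that $|x_j|_2\le\frac c{1-b}|x_1|_2$ for all $j\ge2$. This holds at iteration $1$, and it implies $|z|_2\le\frac c{1-b}|x_1|_2$. By \eqref{quad}, an update of agent $j\ge2$ takes a convex combination of $x_j$ and $z$ with an independent weight. It therefore preserves the bound. An update of agent $1$ gives
\[
x_1^+=\big(1-(1-c)w\big)x_1+w\frac bN\sum_{j\ge2}x_j,\qquad\text{so}\qquad |x_1^+|_2\ge\lambda|x_1|_2,
\]
which also preserves it. Thus $|x_1^k|_2$ never decreases, and it grows geometrically if $\lambda>1$.

As $N\to\infty$, we have $c\to0$ and $\lambda\to\Theta(\PP)^{1/2}$. This proves the first claim. If $\rho=L$, then $b=0$ and
\[
\lambda^2=1-(1-c^2)\,\E\left[\frac{\beta(\beta-\beta_N^*)}{(\beta-\ell)^2}\right].
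\]
If the last expectation were positive, some $\hat\beta>\beta_N^*$ would satisfy \eqref{cond}. Hence $\lambda\ge1$ under the hypothesis of the second claim.

\emph{Part 3.} Take scalar losses $f_i(x)=\frac{a_i}2x^2$ with $a_i\in[-\ell,L]$. For $t\in[0,1]$, define
\[
\chi(t)=(1-t)\prod_{i=1}^N\Big(1+\frac tN\cdot\frac{1-a_i/\rho}{1+a_it/\beta}\Big).
\]
Suppose that $\chi(t)=1$ for some $t\in(0,1)$. Set
\[
\zeta_1=1,\qquad X_i=\frac{\zeta_i}{1+a_it/\beta},\qquad \zeta_{i+1}=\zeta_i+\frac tN\Big(1-\frac{a_i}\rho\Big)X_i .
\]
Begin a round with $x_i=(1-t)X_i$. By \eqref{inv}, the token equals $(1-t)(\zeta_{N+1}-1)/t=1$. By \eqref{quad} and induction, agent $i$ receives $\zeta_i$ and moves to $X_i$. Each round therefore multiplies this nonzero state by $1/(1-t)>1$.

To find such a root, let $n=\lfloor N\ell/(L+\ell)\rfloor$. Give $n$ agents the curvature $L$ and the others the curvature $-nL/(N-n)\ge-\ell$. Then $\sum_ia_i=0$, and $m:=\frac1N\sum_ia_i^2=nL^2/(N-n)$ tends to $\ell L$ as $N\to\infty$. Expansion at $t=0$ gives
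\[
\log\chi(t)=\Big(\frac m{\rho\beta}-\frac12-\frac{1+m/\rho^2}{2N}\Big)t^2+O(t^3).
\]
For large $N$ the coefficient is positive, so $\chi(t_0)>1$ for some $t_0\in(0,1)$. Increase one negative $a_i$ slightly. This makes $F$ strongly convex and keeps $\chi(t_0)>1$. Since $\chi(1)=0$, the required root exists.

\section{Proof of Theorem \ref{thm:walk}}

Both constructions contain $m$ \emph{helper} agents with the loss $-\frac b2\|x\|^2$, where
\[
0\le b\le\ell/3,\qquad \nu:=N-m(1+b/\rho)>0 .
\]
A \emph{sweep} of a set of agents visits each of them once, in a fixed order. All losses are quadratic forms. Once $y_i=\nabla f_i(x_i)$ for all $i$, each iteration is a linear map of $\bm x$. In our examples, these maps are bounded uniformly in the step size. It therefore suffices to prove geometric growth at the ends of the periods.

\begin{lemma}\label{lem:helper}
As $J\to\infty$, the map given by $J$ sweeps of the helpers converges, uniformly in the step sizes, to the map that moves the token and every helper to
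\[
\bar z=\frac1\nu\sum_{j\text{ not a helper}}\Big(x_j-\frac{y_j}\rho\Big).
\]
\end{lemma}
\begin{proof}
This is the classical energy argument for successive over-relaxation \cite{Varga}. Work in one coordinate, and let $\epsilon\in\R^m$ list the deviations of the helpers from $\bar z$. The matrix $\Sigma=I-\frac{1+b/\rho}N\bm1\bm1^\top$ is positive definite, because $\nu>0$. By \eqref{quad}, an update replaces $\epsilon_i$ by $\epsilon_i-w(\Sigma\epsilon)_i$, where $w=\beta/(\beta-b)\in[1,3/2]$. This lowers $\epsilon^\top\Sigma\epsilon$ by $w(2-w\Sigma_{ii})(\Sigma\epsilon)_i^2$. A sweep thus lowers it strictly unless $\epsilon=0$. By compactness, a sweep contracts it by a uniform factor below one.
\end{proof}

\begin{lemma}\label{lem:cone}
Let $\Phi_0(\eta,\zeta)=(M'\eta,\,P\eta+S\zeta)$ be a linear map. Suppose that, for a matrix $M$ and constants $\delta,C>0$,
\[
\|M\eta\|\ge\delta\|\eta\|\ \text{ for all }\eta,\qquad \|M'-M\|\le\delta/4,\qquad \|S\|\le\delta/4,\qquad\|P\|\le C .
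\]
Let $\Omega=1+4C/\delta$, and let $\Phi$ be linear with $\|\Phi-\Phi_0\|\le\delta/(4+4\Omega)$. If $\|\zeta\|\le\Omega\|\eta\|$, then $(\eta^+,\zeta^+)=\Phi(\eta,\zeta)$ satisfies
\[
\|\eta^+\|\ge\tfrac12\|M\eta\|,\qquad\|\zeta^+\|\le\Omega\|\eta^+\|.
\]
\end{lemma}
\begin{proof}
We have $\|(\Phi-\Phi_0)(\eta,\zeta)\|\le\frac\delta4\|\eta\|$. Hence $\|\eta^+-M\eta\|\le\frac\delta2\|\eta\|$, which gives the first inequality. Also,
$\|\zeta^+\|\le(C+\frac\delta4\Omega+\frac\delta4)\|\eta\|=\frac\delta2\Omega\|\eta\|\le\Omega\|\eta^+\|$.
\end{proof}

\subsection{Part 1}

Take $p=1$, $m=N-1$ and $f_N(x)=\frac L2x^2$. Then $\nu=1-mb/\rho$. Any $\nu\in(0,1)$ can be arranged by taking $m\ge3\rho/\ell$. Since $mb<\rho<L$, the sum $F$ is strongly convex.

A period consists of $J$ helper sweeps followed by agent $N$. Let $\eta=x_N$, and let $\zeta$ list the helper states. By Lemma \ref{lem:helper}, as $J\to\infty$ the period map tends uniformly to a map $\Phi_0$ as in Lemma \ref{lem:cone}, with $S=0$ and
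\[
M=M'=\frac L{\beta+L}+\frac\beta{\beta+L}\cdot\frac{1-L/\rho}\nu .
\]
For small $\nu$, we have $M\le-4$ for all $\beta>\ell$. Fix such a $\nu$, and then fix $J$ so that Lemma \ref{lem:cone} applies with $\delta=4$.

Start the walk at agent $N$, with $x_N^0=1$ and all other initial points zero. After one iteration, $\eta\ne0$, $\zeta=0$ and $y_i=\nabla f_i(x_i)$ for all $i$. From then on, $|\eta|$ at least doubles in every period.

\subsection{Part 2}

If $\PP$ is a point mass, the example in part 2 of Theorem \ref{thm:cycle} is deterministic. For large $N$, it has $\lambda>1$ for all $\rho\in[L,2L]$, which proves the claim.

Assume now that $\PP$ is not a point mass. By monotone convergence, there is $a\in(0,\ell)$ such that the bounded, positive, nonconstant variable $\theta=a/(\beta-a)$ satisfies $\E\theta^2>1$. We will spread the error over many agents and amplify the pieces independently, so that the typical gain is governed by $\E\theta^2$. The spreading uses a random diagonal matrix followed by a Hadamard matrix, an idea of Ailon and Chazelle \cite{AC}.

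\emph{Step 1: the instance.} Let $p=n\ge4$ be a power of two. Let $U$ be the normalized Sylvester-Hadamard matrix of order $n$. It is symmetric and orthogonal, with entries $\pm n^{-1/2}$. Besides the helpers, there are two groups of $n$ agents, each with its own direction. The directions of group $1$ are the columns of $I$, and those of group $2$ are the columns of $U$. The agent with direction $\omega$ has the loss
\[
f(x)=\frac L2\|x\|^2-\frac{L+a}2\ip\omega x^2 .
\]
Choose $b$ by $mb=2nL-4(L+a)$, so that $0\le b\le\ell/3$ for large $m$. Then $\nabla^2F=2(L+a)I$. At $\rho=L$, we have $\nu=4(1+a/L)$.

For $g\in\{1,2\}$ and even $t$, \emph{phase} $(g,t)$ consists of $J$ helper sweeps followed by $t$ sweeps of group $g$. A period consists of the four phases
\[
(2,2),\quad(1,2),\quad(2,t),\quad(1,t).
\]
We will choose $t$, $n$, $m$, $J$ and $\rho_0$, in this order.

\emph{Step 2: the limiting map.} Let $\xi_g\in\R^n$ list the numbers $\ip\omega x$ of the agents in group $g$. Define $\eta=(\eta_1,\eta_2)$ by the invertible change of variables
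\[
\eta_1=\tfrac34\xi_1-\tfrac14U\xi_2,\qquad \eta_2=\tfrac34\xi_2-\tfrac14U\xi_1 .
\]
Let $\rho=L$. A group agent then has $x-y/\rho=(1+a/L)\ip\omega x\omega$, so $\bar z=\frac14(\xi_1+U\xi_2)$. The entries of $\eta$ are therefore the numbers $\ip\omega{x-\bar z}$.

Let $J\to\infty$ and then $m\to\infty$. Token increments carry the factor $1/N$, so in the limit the token stays at $\bar z$ during the sweeps of a group. By \eqref{quad}, each visit multiplies $\ip\omega{x-\bar z}$ by an independent copy of $-\theta$. Phase $(g,t)$ thus acts in the limit by
\begin{equation}\label{phase}
\eta_g^+=\tfrac14(I+3D)\eta_g,\qquad \eta_{3-g}^+=\eta_{3-g}+\tfrac14U(I-D)\eta_g .
\end{equation}
Here $D$ is diagonal, and its entries are independent products of $t$ copies of $\theta$. The convergence is uniform in the step sizes, because $\theta$ is bounded.

Since $D\ge0$, we have $\|\eta_g\|\le4\|\eta_g^+\|$ and $\|\eta_{3-g}\|\le\|\eta_{3-g}^+\|+\|\eta_g^+\|$. Hence $\|\eta^+\|\ge\|\eta\|/5$. The product $M$ of the four maps \eqref{phase} in a period therefore satisfies
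\begin{equation}\label{floor}
\|M\eta\|\ge\delta\|\eta\|,\qquad\delta=5^{-4},
\end{equation}
for all $t$, all $n$ and all step sizes.

\emph{Step 3: expected logarithmic growth.} Fix $\|\eta\|=1$. The positive constants $c_1,c_2$ below depend only on the law of $\theta$. Let $\eta'$ and $\eta''$ be the vectors after the first and second phases. Let $m_0$ and $v_0>0$ be the mean and variance of a product of two independent copies of $\theta$. By \eqref{phase},
\[
\E\|\eta_1'\|^2=\Big\|\eta_1+\frac{1-m_0}4U\eta_2\Big\|^2+\frac{v_0}{16}\|\eta_2\|^2\ge c_1,
\]
and $\|\eta_1'\|$ is bounded by a constant that depends only on the law of $\theta$.

Condition on $\eta'$. Each coordinate $Y_j$ of $\eta_2''$ is a constant plus a weighted sum of independent, identically distributed, bounded, centered variables. Its variance is $v_0\|\eta_1'\|^2/(16n)$. Its fourth moment is at most a fixed multiple of the square of its second moment. We apply the Paley-Zygmund inequality
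\[
\Pr\big(X\ge\tfrac12\E X\big)\ge\frac{(\E X)^2}{4\,\E X^2},\qquad X\ge0,
\]
to $Y_j^2$. It shows that $Y_j^2\ge v_0\|\eta_1'\|^2/(32n)$ with conditional probability bounded below by a constant. Averaging over $\eta'$ gives
\[
\E\min\{Y_j^2,1/n\}\ge c_2/n\qquad\text{for every }j.
\]

Let $D$ be the diagonal matrix of the third phase, and put
\[
Z=\sum_{j=1}^nD_{jj}^2\min\{Y_j^2,1/n\},\qquad G=(\E\theta^2)^t .
\]
By independence, $\E Z\ge c_2G$. Since $Z\le\frac1n\sum_jD_{jj}^2$, we also have
\[
\E Z^2\le G^2+\frac{(\E\theta^4)^t}n\le2G^2\qquad\text{whenever }n\ge(\E\theta^4)^t .
\]
A second application of Paley-Zygmund gives $\Pr(Z\ge c_2G/2)\ge c_2^2/8$.

After the third phase, the squared norm is at least $9Z/16$. The fourth phase divides it by at most $25$. Thus $\|M\eta\|^2\ge c_2G/100$ with probability at least $c_2^2/8$. Together with \eqref{floor}, this shows that, when $c_2G\ge100$,
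\[
\E\log\|M\eta\|\ge\log\delta+\frac{c_2^2}{16}\log\frac{c_2G}{100}.
\]
As $t\to\infty$, $G\to\infty$. Fix an even $t$ for which the right side is at least $2$ and $(L/(L+\ell))^t\le\delta/4$. Then fix $n\ge(\E\theta^4)^t$.

\emph{Step 4: the actual algorithm.} Let $\zeta$ collect the remaining coordinates of $\bm x$. These are the helper states and the components of the group agents orthogonal to their directions.

For $\rho=L$ and fixed $m$, the period map tends uniformly, as $J\to\infty$, to a map of the form $\Phi_0(\eta,\zeta)=(M'\eta,P\eta+S\zeta)$. Indeed, the first helper sweeps erase the old helper states, and the orthogonal components do not enter the token. By \eqref{quad}, each visit multiplies the old orthogonal component by $L/(L+\beta)$. Every group agent is visited at least $t$ times, so $\|S\|\le\delta/4$.

By Step 2, we can fix $m$ so that $b\le\ell/3$ and $\|M'-M\|\le\delta/4$ for all step sizes. The block $P$ is then uniformly bounded. Next fix $J$ large, and then $\rho_0>L$ close to $L$. By uniform continuity in $\rho$, the actual period map $\Phi$ satisfies the hypothesis of Lemma \ref{lem:cone} for all $\rho\in[L,\rho_0]$ and all step sizes.

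Start the walk at the last visit of a period. Give that agent its direction $\omega$ as initial point, and give all other agents the initial point zero. After one iteration, $\eta\ne0$, $\zeta=0$ and $y_i=\nabla f_i(x_i)$ for all $i$. Lemma \ref{lem:cone} now applies to every period. The increments of $\log\|\eta\|$ over successive periods are bounded, and by Step 3 their conditional means are at least $2-\log2>1$. The strong law for martingales with bounded increments shows that $\|\eta\|$ grows geometrically almost surely.

\end{document}
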